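# A Short Proof of the Inverse Decomposition of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolinsky and Zuk showed that if a subspace of symmetric matrices meets the positive semidefinite cone only at zero, then each positive definite matrix can be written in exactly one way as $B^{-1}+C$, with $C$ in the subspace and $B$ positive definite and orthogonal to it. They also showed that the condition is necessary. We give a short proof of the full theorem that needs no boundedness lemma, barrier function, convexity or separation theorem. Existence comes from maximizing a scale-invariant quotient, and uniqueness from one matrix identity.

The variational characterizations of the decomposition then follow as corollaries. The same identity also gives sharper stability bounds, without the implicit function theorem.

**Key words.** positive definite matrices, inverse decomposition, maximum determinant, perturbation bounds

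**MSC codes.** 15B48, 15A39, 15A45

## 1. Introduction

This note concerns the representation $A=(B^*)^{-1}+C^*$ of a positive definite matrix $A$, in which $C^*$ belongs to a given subspace $\mathcal S$ of symmetric matrices and $B^*$ is a positive definite element of $\mathcal S^\perp$. The main theorem of Dolinsky and Zuk [4, Theorem 2.1] says that the representation exists, and is unique, exactly when zero is the only positive semidefinite matrix in $\mathcal S$. We prove existence by maximizing

$$\frac{\det X}{\operatorname{dist}(X,\mathcal S)^n}$$

over the nonzero positive semidefinite matrices in $\mathbb RA+\mathcal S$. The hypothesis says that the denominator does not vanish. The maximum is therefore attained for the same reason as that of a Rayleigh quotient: the function is continuous and constant on rays.

Earlier arguments go through convex optimization. The proof in [4] shows that $\{C\in\mathcal S:A-C\succ0\}$ is bounded, controls $-\log\det$ at the boundary of this set, and appeals to strict convexity. This route is classical in matrix completion [5]. The shortest version we know is that of Sremac, Woerdeman and Wolkowicz [10, Lemma 3.2 and Theorem 3.4], which has the same three ingredients and quotes the theory of recession cones for the first. Closely related statements also predate [4]. Bakonyi and Woerdeman [2] used entropy maximization to show, for Hermitian matrices and any $B_0\succ0$, that exactly one positive definite $F\in A+\mathcal S$ has $F^{-1}-B_0\in\mathcal S^\perp$. The decomposition can be deduced from their theorem, from the theory of exponential families [11, Corollary 2.2], or from the generalized Moreau decomposition [3, Theorem 3.1]. Each of these deductions first needs a positive definite matrix in $\mathcal S^\perp$, and hence a separation argument.

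The devices we use are also classical. Our quotient is, up to a logarithm and constants, a matrix form of Karmarkar's potential [6] (see [1] for semidefinite potentials). Marshall and Olkin [8] used a homogeneous extremal problem to prove the existence of matrix scalings. The trace in our uniqueness step is twice the symmetric divergence between two centered Gaussian laws [7, Chapter 9], whose positivity is well known. Our contribution is to choose the quotient so that the hypothesis applies as it stands, and to show that these devices then make all three ingredients above unnecessary. From the earlier proofs we keep the first-order expansion of the determinant and the one-line converse of [4].

**Outline.** The theorem and its complete proof open Section 2. Sections 2.1 and 2.2, on which the proof does not depend, recover the variational formulations and sharpen the stability bounds of [4]. Section 3 concludes, and Appendix A proves the stability bounds.

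## 2. Decomposition Theorem

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semidefinite and positive definite ones. Orthogonality refers to the inner product $\operatorname{tr}(XY)$, with norm $\|\cdot\|_F$. Computing the trace in an orthonormal eigenbasis of $X$ shows that

$$\operatorname{tr}(BX)>0\qquad\text{whenever } B\succ0,\ X\succeq0,\ X\neq0. \tag{2.1}$$

**Theorem 2.1 (Inverse decomposition [4]).** *For a linear subspace $\mathcal S\subset\mathbb S^n$, consider the condition*

$$\mathcal S\cap\mathbb S^n_+=\{0\}. \tag{2.2}$$

**(i)** *Under (2.2), for each $A\in\mathbb S^n_{++}$ there is exactly one pair $(B^*,C^*)$ with*

$$A=(B^*)^{-1}+C^*,\qquad B^*\in\mathbb S^n_{++}\cap\mathcal S^\perp,\qquad C^*\in\mathcal S. \tag{2.3}$$

**(ii)** *If some $A\in\mathbb S^n_{++}$ has a representation (2.3), then $\mathcal S$ satisfies (2.2).*

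*Proof.*

*Step 1: Existence.* Let $P$ be the orthogonal projection onto $\mathcal S^\perp$, and let $K$ be the set of nonzero positive semidefinite matrices in $\mathbb RA+\mathcal S$. Define

$$f(X):=\frac{\det X}{\|PX\|_F^{\,n}},\qquad X\in K .$$

By (2.2) the denominator never vanishes, so $f$ is continuous. It is constant on rays, and the unit vectors of $K$ form a compact set. Hence $f$ attains its maximum over $K$ at some $M$. Since $f(M)\ge f(A)>0$, we have $M\succ0$.

Let $Y\in\mathcal S$. For small $s$ of either sign, $M+sY\in K$ and $P(M+sY)=PM$, so

$$1\ \ge\ \frac{f(M+sY)}{f(M)}=\det(I+sM^{-1}Y)=1+s\operatorname{tr}(M^{-1}Y)+O(s^2).$$

Thus $M^{-1}\in\mathcal S^\perp$. Write $M=tA-C$ with $t\in\mathbb R$ and $C\in\mathcal S$. Then $n=\operatorname{tr}(M^{-1}M)=t\operatorname{tr}(M^{-1}A)$, so $t>0$ by (2.1). The pair $B^*:=tM^{-1}$, $C^*:=C/t$ satisfies (2.3).

*Step 2: Uniqueness.* If $(B_1,C_1)$ and $(B_2,C_2)$ both satisfy (2.3), then

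$$E:=B_1^{-1}-B_2^{-1}=C_2-C_1\in\mathcal S,\qquad B_1EB_2=B_2-B_1\in\mathcal S^\perp .$$

Therefore $\operatorname{tr}\big((EB_1E)B_2\big)=0$. Since $EB_1E\succeq0$, (2.1) gives $EB_1E=0$. As $B_1\succ0$, this forces $E=0$, and the two pairs coincide.

*Step 3: The converse.* By (2.1), no nonzero positive semidefinite matrix is orthogonal to $B^*$, whereas every element of $\mathcal S$ is. $\square$

*Remark 2.2.* No boundedness statement is concealed in Step 1. The unit vectors of $K$ form the intersection of a subspace, the closed cone $\mathbb S^n_+$ and the unit sphere, which is compact for every $\mathcal S$. Condition (2.2) is used only to divide by $\|PX\|_F$. Singular matrices need no limiting argument, because $f$ is defined and equal to zero on them.

### 2.1. The primal and dual variational formulations

The algorithms of [4] rest on two log-determinant problems. Both can be read off from Theorem 2.1, as can the boundedness lemma [4, Lemma 2.2] with which the original proof begins.

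**Corollary 2.3 (Variational characterizations).** *Let $(B^*,C^*)$ satisfy (2.3), and put $\Omega:=\{C\in\mathcal S:A-C\succ0\}$.*

**(i)** *$C^*$ is the only minimizer of $\Phi(C):=-\log\det(A-C)$ on $\Omega$, and $B^*$ is the only maximizer of $\Psi(B):=\log\det B-\operatorname{tr}(BA)+n$ on $\mathbb S^n_{++}\cap\mathcal S^\perp$. Moreover, $\Phi(C^*)=\Psi(B^*)$.*

**(ii)** *Every $C\in\Omega$ satisfies $\|A-C\|_F\le n/\lambda_{\min}(B^*)$.*

*Proof.* **(i)** Take $C\in\Omega$ and $B\in\mathbb S^n_{++}\cap\mathcal S^\perp$, and let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $B^{1/2}(A-C)B^{1/2}$. Since $\operatorname{tr}(BC)=0$,

$$\Phi(C)-\Psi(B)=\sum_{i=1}^n(\lambda_i-1-\log\lambda_i)\ge0 .$$

Equality holds exactly when every $\lambda_i$ is $1$, that is, when $A-C=B^{-1}$. Apply this once with $B=B^*$ and once with $C=C^*$.

**(ii)** For $M=A-C\succ0$ we have $M-(B^*)^{-1}\in\mathcal S$. Hence

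$$\lambda_{\min}(B^*)\|M\|_F\le\lambda_{\min}(B^*)\operatorname{tr}M\le\operatorname{tr}(B^*M)=n.\qquad\square$$

### 2.2. Stability of the decomposition

Applied to two different matrices $A$, the identity of Step 2 becomes a perturbation bound. Assume (2.2) and $\mathcal S\ne\{0\}$, and let $\|\cdot\|_2$ be the spectral norm. As in [4], put

$$\alpha:=\min_{X\in\mathcal S,\ \|X\|_F=1}\operatorname{tr}(B^*XB^*X),\qquad \kappa:=\frac{\|B^*\|_2}{\sqrt\alpha}.$$

The trace here equals $\|(B^*)^{1/2}X(B^*)^{1/2}\|_F^2$, so $\alpha>0$ and $\kappa\ge1$.

**Proposition 2.4 (Perturbation bounds).** *Let $(B^*,C^*)$ and $(\widetilde B,\widetilde C)$ be the decompositions of the positive definite matrices $A$ and $A+\Delta$. If $\eta:=\|B^*\|_2\|\Delta\|_F<1$, then*

$$\|\widetilde B-B^*\|_F\le\frac{\|B^*\|_2^2}{1-\eta}\,\|\Delta\|_F,\qquad \|\widetilde C-C^*\|_F\le\frac{\kappa}{1-\eta}\,\|\Delta\|_F . \tag{2.4}$$

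The proof is in Appendix A.

*Remark 2.5.* Proposition 2.5 of [4] makes the stronger assumption $\varepsilon:=\kappa^2\eta<1-1/\sqrt2$. It gives the first bound with the spectral norm on the left, and the second with $\sqrt{1-4\varepsilon+2\varepsilon^2}$ in place of $1-\eta$. In that range $1-4\varepsilon+2\varepsilon^2\le(1-\varepsilon)^2\le(1-\eta)^2$, so (2.4) implies both bounds.

## 3. Conclusion

Passing from the affine space $A+\mathcal S$ to the linear space $\mathbb RA+\mathcal S$ turns existence into the maximization of one continuous function on a closed subset of the sphere. Uniqueness and necessity both reduce to the positivity statement (2.1). The boundedness of the feasible set, the uniqueness of the log-determinant minimizer, and the presence of a positive definite matrix in $\mathcal S^\perp$ were inputs to earlier arguments. Here they are consequences of the decomposition.

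## References

[1] F. Alizadeh, *Interior point methods in semidefinite programming with applications to combinatorial optimization*, SIAM J. Optim., 5 (1995), pp. 13–51.

[2] M. Bakonyi and H. J. Woerdeman, *Maximum entropy elements in the intersection of an affine space and the cone of positive definite matrices*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 369–376.

[3] P. L. Combettes and N. N. Reyes, *Moreau's decomposition in Banach spaces*, Math. Program., 139 (2013), pp. 103–114. Numbering as in arXiv:1103.3178.

[4] Y. Dolinsky and O. Zuk, *A unique inverse decomposition of positive definite matrices under linear constraints*, arXiv:2601.18662, 2026.

[5] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl., 58 (1984), pp. 109–124.

[6] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

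[7] S. Kullback, *Information Theory and Statistics*, Wiley, New York, 1959.

[8] A. W. Marshall and I. Olkin, *Scaling of matrices to achieve specified row and column sums*, Numer. Math., 12 (1968), pp. 83–90.

[9] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[10] S. Sremac, H. Woerdeman, and H. Wolkowicz, *Complete facial reduction in one step for spectrahedra*, arXiv:1710.07410, 2017.

[11] B. Sturmfels and C. Uhler, *Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry*, Ann. Inst. Statist. Math., 62 (2010), pp. 603–638. Numbering as in arXiv:0906.3529.

## Appendix A. Proof of the stability bounds

In [4, Appendix A] the derivative of $C^*$ along a path is identified as a weighted orthogonal projection of $\Delta$, and then integrated. With a weight built from both endpoints, the finite difference $\widetilde C-C^*$ is itself such a projection, so no path is needed. The resulting factor $1/(1-\eta)$ is familiar from the theory of self-concordant functions [9], which we do not use.

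*Proof of Proposition 2.4.* Write $B:=B^*$, $b:=\|B\|_2$, $\tilde b:=\|\widetilde B\|_2$ and $\delta:=\|\Delta\|_F$, so that $\eta=b\delta$.

*Step 1 (orthogonality).* We have $\Delta=E+R$, where $E:=\widetilde C-C^*\in\mathcal S$ and $R:=\widetilde B^{-1}-B^{-1}$. As in the uniqueness proof, $BR\widetilde B=B-\widetilde B\in\mathcal S^\perp$. Put $T(X):=B^{1/2}X\widetilde B^{1/2}$. Then $\operatorname{tr}\big(T(E)^\top T(R)\big)=\operatorname{tr}(EBR\widetilde B)=0$, and hence

$$\|T(E)\|_F^2+\|T(R)\|_F^2=\|T(\Delta)\|_F^2\le b\,\tilde b\,\delta^2 . \tag{A.1}$$

*Step 2 (the bound for $B$).* Since $B-\widetilde B=B^{1/2}T(R)\widetilde B^{1/2}$, (A.1) gives

$$\|B-\widetilde B\|_F\le b\,\tilde b\,\delta=\eta\,\tilde b .$$

In particular $\tilde b\le b+\eta\tilde b$, so $\tilde b\le b/(1-\eta)$. This proves the first bound in (2.4). It also shows that the right side of (A.1) is at most $\eta^2/(1-\eta)$.

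*Step 3 (the bound for $C$).* Let $\mu_1,\dots,\mu_n>0$ be the eigenvalues of $B^{-1/2}\widetilde BB^{-1/2}$, and put $\varphi(\mu):=\mu+\mu^{-1}-2\ge0$. Then

$$\sum_{i=1}^n\varphi(\mu_i)=\operatorname{tr}\big(R(B-\widetilde B)\big)=\|T(R)\|_F^2\le\frac{\eta^2}{1-\eta}=\varphi(1-\eta).$$

As $\varphi$ is strictly decreasing on $(0,1]$, every $\mu_i$ is at least $1-\eta$. That is, $\widetilde B\succeq(1-\eta)B$. Since $EBE\succeq0$,

$$(1-\eta)\,\alpha\,\|E\|_F^2\le(1-\eta)\operatorname{tr}(EBEB)\le\operatorname{tr}(EBE\widetilde B)=\|T(E)\|_F^2\le\frac{\eta^2}{1-\eta}.$$

Because $\eta/\sqrt\alpha=\kappa\delta$, this is the second bound in (2.4). $\square$
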